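# Beating One Half with Multiple Reserves

Claude

*Autonomous unpublished manuscript*

In the MAXIMIZING MULTIPLE RESERVES (MMR) problem, a seller picks one reserve price per bidder so that the VCG mechanism earns as much as possible on given valuation profiles. For matroid environments, Roughgarden and Wang gave a $\frac12$-approximation algorithm and an online algorithm with time-averaged $\frac12$-regret $O(n\sqrt{\log T/T})$. We improve both guarantees in every matroid. For rank $k$, we obtain the factor $\frac12+\Omega(1/\sqrt k)$ in polynomial time. Online, we attain this larger factor with time-averaged regret $O(nk\log(2k)/T)$, so the cumulative regret does not grow with the horizon.

The dependence on the rank is optimal up to logarithmic factors. Using the Unique Games Theorem, we show that a factor of $\frac12+O(\log^2k/\sqrt k)$ is NP-hard to achieve.

## 1. INTRODUCTION

A reserve price can raise what a bidder pays. It can also remove her from the auction, and thereby lower what her competitors pay. Roughgarden and Wang [2016] asked how to balance these effects when each of $n$ bidders has her own reserve and the feasible sets of winners form a matroid. The question has three versions.

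*Offline optimization.* The seller knows $m$ valuation profiles and wants one reserve vector with the largest total revenue. Roughgarden and Wang [2016] proved APX-hardness and gave a $\frac12$-approximation for all matroids. Linear programming raises the factor to $0.684$ for a single item [Derakhshan et al. 2019] and to $0.63$ for identical items [Derakhshan et al. 2021]. For general matroids we know of no earlier improvement on $\frac12$.

*Online no-regret learning.* In each of $T$ rounds, the seller commits to reserves and then sees a profile. Roughgarden and Wang [2016] earn half the revenue of the best fixed reserves, less a cumulative error of $O(n\sqrt{T\log T})$. Niazadeh et al. [2021] treat a single item with bandit feedback. In that setting, Quinn and Aggarwal [2026] reach the factor $\frac{n+1}{2n+1}$ and deduce a cumulative error of $O(n^6\log T)$ at the factor $\frac12$.

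*Batch learning.* The profiles are samples from an unknown distribution. Offline guarantees transfer to this version by uniform convergence [Morgenstern and Roughgarden 2015].

### 1.1. Our Results

We determine, up to a factor of $O(\log^2 k)$, the margin by which an efficient algorithm can beat $\frac12$ in matroids of rank $k$.

- There is a randomized polynomial-time $\bigl(\frac12+\frac1{125\sqrt k}\bigr)$-approximation algorithm (Theorem 4.4). It needs only an independence oracle.
- There is a polynomial-time online algorithm whose time-averaged $\bigl(\frac12+\frac1{124\sqrt k}\bigr)$-regret is $O(nk\log(2k)/T)$ (Theorem 4.3). For fixed $k$, this is optimal in both $n$ and $T$ (Proposition 6.2).
- For every large fixed $k$, a factor of $\frac12+O(\log^2k/\sqrt k)$ is NP-hard (Theorem 5.1).

The hardness proof reduces from Unique Games [Khot 2002], whose NP-hardness is proved in a recent preprint [OpenAI 2026]. The algorithms do not depend on that result. We have not optimized constants, and for identical items the offline factors cited above remain better than ours.

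Our main new tool is a short certificate for lost competition. If each bidder is removed independently with probability $q$, then the whole loss in VCG revenue is explained by $O(qk)$ of the removed bidders, in expectation.

Several other ingredients are borrowed. Counting payments level by level follows Derakhshan et al. [2019; 2021], and splitting a distribution of reserves at a quantile is due to Derakhshan et al. [2021]. Running separate learners for the bidders follows Roughgarden and Wang [2016]. Our learner is a variant of the multi-scale algorithm of Bubeck et al. [2017]. Quinn and Aggarwal [2026] used a margin above $\frac12$ to obtain faster rates for a single item.

## 2. PRELIMINARIES

### 2.1. Matroid Environments

The $n$ bidders form the ground set $E$ of a matroid of rank $k\ge1$, whose independent sets are the feasible sets of winners. Loops never win, so we delete them. We write $\operatorname{rk}$ for the rank function and $x^+=\max\{x,0\}$.

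The *cyclic part* of $S\subseteq E$ is
$$\operatorname{cyc}(S)=\{i\in S: i\in\operatorname{span}(S-i)\}.$$
It grows with $S$. The other elements of $S$ are its *coloops*. They lie in every basis of $S$, and
$$\operatorname{rk}(Y)=\operatorname{rk}(Y\cap\operatorname{cyc}(S))+|Y\setminus\operatorname{cyc}(S)|\qquad\text{for all }Y\subseteq S.\tag{1}$$

For nonnegative weights $\mathbf w$, let $\theta_i(\mathbf w)$ be the largest $\tau>0$ with $i\in\operatorname{span}\{j\ne i:w_j\ge\tau\}$, or $0$ if there is none. This threshold does not depend on $w_i$.

### 2.2. The Revenue of the VCG Mechanism with Reserves

Given valuations $\mathbf v$ and reserves $\mathbf r$, the mechanism keeps the bidders in $A(\mathbf r)=\{i:r_i\le v_i\}$. It selects a basis of $A(\mathbf r)$ greedily, by decreasing valuation. A winner $i$ pays $\max\{r_i,\theta_i(\mathbf v')\}$, where $\mathbf v'$ equals $\mathbf v$ on $A(\mathbf r)$ and is zero elsewhere. We denote the revenue by $R(\mathbf r,\mathbf v)$, or by $R(\mathbf r)$ when the profile is clear.

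For $\tau>0$, let $E_\tau=\{i:v_i\ge\tau\}$ and $P_\tau(\mathbf r)=\{i:\tau\le r_i\le v_i\}$.

**LEMMA 2.1.** $\displaystyle R(\mathbf r)=\int_0^\infty\operatorname{rk}\bigl(\operatorname{cyc}(A(\mathbf r)\cap E_\tau)\cup P_\tau(\mathbf r)\bigr)\,d\tau.$

PROOF. We count the winners who pay at least $\tau$. All of them lie in $S=A(\mathbf r)\cap E_\tau$. The winners in $S$ form a basis of $S$, which consists of all coloops of $S$ and $\operatorname{rk}(\operatorname{cyc}(S))$ elements of $\operatorname{cyc}(S)$. The latter all pay at least $\tau$. A coloop does so exactly when it lies in $P_\tau(\mathbf r)$. By (1), the count equals the integrand. □

In particular, the revenue of VCG without reserves on a set $A$ of bidders is
$$C(A)=\int_0^\infty\operatorname{rk}(\operatorname{cyc}(A\cap E_\tau))\,d\tau,$$
which is monotone in $A$.[^1] We write $Z=C(E)=R(\mathbf 0)$.

[^1]: This monotonicity is due to Dughmi et al. [2009]. Janson and Sorkin [2013] use similar integral formulas for VCG without reserves.

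## 3. THE OFFLINE OPTIMIZATION PROBLEM: REVENUE BOUNDS

Throughout this section we fix one profile $\mathbf v$.

### 3.1. Warm-Up: Why the Square Root?

This subsection is motivation only. The factor $\frac12$ arises because the optimum might collect both the zero-reserve revenue and all the extra payments that reserves can extract, while the algorithm collects only one of the two.

Suppose we apply reserves to a random $1/s$ fraction of the bidders. We gain a $1/s$ fraction of their extra payments, and we lose some competition. We will trace this loss to about $2k/s$ removed bidders. Now suppose our reserves come from the lowest $\delta$-quantile of a good fractional solution. That solution then keeps each removed bidder with probability at most $\delta$. If $2k\delta/s\le\frac12$, it removes all of the responsible bidders at least half of the time, so it suffers half of our loss. The quantile limits our gain to order $\delta$. Taking $\delta$ of order $1/s$ leads to $s$ of order $\sqrt k$.

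### 3.2. A Finer Revenue Decomposition

Let $p_i=\theta_i(\mathbf v)$. We split a price $z$ that bidder $i$ clears into its parts above and below $p_i$:
$$u_i(z)=(z-p_i)^+\,\mathbf 1[z\le v_i],\qquad b_i(z)=\min\{z,p_i\}\,\mathbf 1[z\le v_i].$$
Write $\mathbf b(\mathbf r)=(b_i(r_i))_{i\in E}$, and define
$$U(\mathbf r)=\sum_iu_i(r_i),\qquad B(\mathbf r)=\int_0^\infty\operatorname{rk}\{i:b_i(r_i)\ge\tau\}\,d\tau.$$

The next lemma refines the Revenue Decomposition Lemma of Roughgarden and Wang [2016], which is the bound $R\le Z+U$.

**LEMMA 3.1.** *For every* $\mathbf r$,
$$\max\{C(A(\mathbf r)),\,B(\mathbf r)\}\ \le\ R(\mathbf r)-U(\mathbf r)\ \le\ \min\{Z,\ C(A(\mathbf r))+B(\mathbf r)\}.$$

PROOF. Let $N_\tau=\operatorname{cyc}(E_\tau)=\{i\in E_\tau:p_i\ge\tau\}$. Then
$$U(\mathbf r)=\int_0^\infty|P_\tau(\mathbf r)\setminus N_\tau|\,d\tau,\qquad P_\tau(\mathbf r)\cap N_\tau=\{i:b_i(r_i)\ge\tau\}.$$
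Also $\operatorname{cyc}(A(\mathbf r)\cap E_\tau)\subseteq N_\tau$. Lemma 2.1 and (1), with $S=E_\tau$, give
$$R(\mathbf r)-U(\mathbf r)=\int_0^\infty\operatorname{rk}\bigl(\operatorname{cyc}(A(\mathbf r)\cap E_\tau)\cup(P_\tau(\mathbf r)\cap N_\tau)\bigr)\,d\tau.$$
The rank of this union is at least the rank of either set. It is at most the sum of their ranks, and at most $\operatorname{rk}(N_\tau)$. □

The term $U$ is a sum over bidders. We next bound $B$ and $C$ by such sums. For $B$, the usual marginal-contribution argument suffices (compare [Vetta 2002]).

**LEMMA 3.2.** *Fix reserves* $\mathbf a$ *and define*
$$g_i(z)=u_i(z)+\tfrac12\bigl(b_i(z)-\theta_i(\mathbf b(\mathbf a))\bigr)^+.\tag{2}$$
*Then* $0\le g_i(z)\le z$, *the function* $g_i$ *does not depend on* $a_i$, *and for every* $\mathbf r$,
$$\sum_ig_i(a_i)\le U(\mathbf a)+\tfrac12B(\mathbf a),\qquad \sum_ig_i(r_i)\ge U(\mathbf r)+\tfrac12B(\mathbf r)-\tfrac12B(\mathbf a).$$

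PROOF. The first two claims follow from $u_i(z)+b_i(z)\le z$ and the definition of $\theta_i$. Let $S_\tau=\{i:b_i(a_i)\ge\tau\}$ and $S'_\tau=\{i:b_i(r_i)\ge\tau\}$. Then
$$\sum_i\bigl(b_i(r_i)-\theta_i(\mathbf b(\mathbf a))\bigr)^+=\int_0^\infty\bigl|\{i\in S'_\tau:i\notin\operatorname{span}(S_\tau-i)\}\bigr|\,d\tau.$$
The integrand is at least $|S'_\tau\setminus\operatorname{span}(S_\tau)|\ge\operatorname{rk}(S'_\tau)-\operatorname{rk}(S_\tau)$. When $\mathbf r=\mathbf a$, it counts the coloops of $S_\tau$ and so is at most $\operatorname{rk}(S_\tau)$. □

### 3.3. Short Certificates for Lost Competition

Suppose a set $D$ of bidders is removed. The following procedure finds a subset of $D$ whose removal is just as costly.

**Certificate Algorithm**

```
set K = ∅ and X = ∅;
for each bidder i in order of decreasing valuation (ties by index) do
    if i ∈ span(cyc(K)) then skip i;
    else if i ∈ D then add i to X;
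    else add i to K;
end
return X;
```

**LEMMA 3.3 (CERTIFICATE LEMMA).** *Let* $\Delta=Z-C(E\setminus D)$. *For every* $A\subseteq E$,
$$C(A)\le Z-\Delta+\sum_{i\in A\cap X}\min\{\Delta,kv_i\}.$$

PROOF. We first show that $C(E\setminus X)\le C(K)$, where $K$ is the final set. Fix $\tau$, and let $K'=K\cap E_\tau$, $Y=E_\tau\setminus X$ and $F=\operatorname{span}(\operatorname{cyc}(K'))$.

Each bidder in $Y\setminus K'$ was skipped while the current set $K$ was contained in $K'$. Hence $Y\setminus K'\subseteq F$. If $e$ is a coloop of $K'$, then $F\subseteq\operatorname{span}(K'-e)$. So $\operatorname{span}(Y-e)=\operatorname{span}(K'-e)$, which does not contain $e$. It follows that
$$\operatorname{cyc}(Y)\subseteq\operatorname{cyc}(K')\cup(Y\setminus K')\subseteq F.$$
Taking ranks and integrating gives $C(E\setminus X)\le C(K)$. Since $K\subseteq E\setminus D$, we conclude that $C(E\setminus X)\le Z-\Delta$.

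If $A\cap X=\emptyset$, the lemma follows by monotonicity. Otherwise let $i$ have the highest valuation in $A\cap X$. For $\tau>v_i$ we have $A\cap E_\tau\subseteq E\setminus X$, and every rank is at most $k$. Thus $C(A)\le Z-\Delta+kv_i$. Combining this with $C(A)\le Z$ gives $C(A)\le Z-\Delta+\min\{\Delta,kv_i\}$. □

From now on let
$$s=\lceil2\sqrt k\,\rceil+2.$$
We have $4\le s\le4\sqrt k$: check $k=1,2$ directly, and use $3\le2\sqrt k$ otherwise.

**LEMMA 3.4.** *If the bidders belong to* $D$ *independently, each with probability at most* $1/s$, *then* $\mathbb E[(|X|-s)^+]\le\frac1{11}$.

PROOF. Each addition of a bidder $i$ to $K$ increases $\operatorname{rk}(K)+\operatorname{rk}(\operatorname{cyc}(K))$. Indeed, if $i\notin\operatorname{span}(K)$, then the first term increases. Otherwise $i\in\operatorname{cyc}(K+i)$, and the second term increases because $i$ was not skipped. Therefore $|K|\le2k$.

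Let $\gamma=\frac{s-1}{s-2}$, and follow the quantity $2^{|X|}\gamma^{-|K|}$ through the procedure. Whether a bidder is skipped depends only on earlier bidders. A bidder who is not skipped multiplies the quantity by a factor whose conditional expectation is at most $\frac2s+(1-\frac1s)\frac1\gamma=1$. Hence
$$\mathbb E\bigl[2^{|X|}\bigr]\le\gamma^{2k}\le e^{2k/(s-2)}\le e^{(s-2)/2}.$$
Every integer $y$ satisfies $y^+\le2^{y-1}$, so
$$\mathbb E[(|X|-s)^+]\le\tfrac18(\sqrt e/2)^{s-2}\le e/32<\tfrac1{11}.\qquad\square$$

## 4. ONLINE LEARNING ALGORITHMS

Fix profiles $\mathbf v^1,\dots,\mathbf v^T\in[0,1]^n$. An online algorithm knows $T$ and chooses $\mathbf r^t$ before seeing $\mathbf v^t$. Its time-averaged *$\alpha$-regret* is
$$\frac1T\Bigl(\alpha\max_{\mathbf r}\sum_tR(\mathbf r,\mathbf v^t)-\mathbb E\sum_tR(\mathbf r^t,\mathbf v^t)\Bigr).$$
We use the parameters
$$\eta=\frac1{300k},\qquad\delta=\frac1{2s}-\frac{\eta k}s=\frac{149}{300s},\qquad\epsilon=\frac1{930s}.$$

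### 4.1. Learning a Single Price

Let the grid $\mathcal G$ consist of $0$ and the powers $1,(1-\epsilon),(1-\epsilon)^2,\dots$, down to the first power that is at most $1/T$.

**LEMMA 4.1.** *Let* $\mathbf r'$ *be* $\mathbf r$ *rounded down to* $\mathcal G$. *Then* $R(\mathbf r',\mathbf v)\ge(1-\epsilon)R(\mathbf r,\mathbf v)-k/T$ *for all* $\mathbf v\in[0,1]^n$.

PROOF. For $\tau\ge1/T$, we have $A(\mathbf r)\cap E_\tau\subseteq A(\mathbf r')\cap E_{(1-\epsilon)\tau}$ and $P_\tau(\mathbf r)\subseteq P_{(1-\epsilon)\tau}(\mathbf r')$. Apply Lemma 2.1, noting that the levels below $1/T$ contribute at most $k/T$. □

A *price learner* maintains a distribution $\pi$ on $\mathcal G$. We specify its values at positive prices and put the remaining mass on $0$. Initially $\pi(z)=\epsilon z$. On receiving a gain function $g$, the learner moves to
$$\pi'(z)=\pi(z)\exp\Bigl(\frac{\eta g(z)-\mu}z\Bigr),$$
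where $\mu\ge0$ is the smallest number for which $\sum_{z>0}\pi'(z)\le1$.[^2] The analysis follows the weighted-entropy method of Bubeck et al. [2017].

[^2]: In an implementation, store $\ln\pi(z)$ and find $\mu$ by bisection. Polynomial precision preserves the one-round inequality in the proof of Lemma 4.2 up to an error of $\eta/T$, which adds only $1$ to $\Gamma$.

**LEMMA 4.2.** *Suppose* $g^t(0)=0$ *and* $g^t(z)\le z$ *for all* $t$ *and* $z$. *Let* $\Gamma=(\ln(1/\epsilon)+2)/\eta$. *For every* $z^*\in\mathcal G$,
$$\sum_tg^t(z^*)\le\sum_t\sum_{z>0}\pi^t(z)\Bigl(g^t(z)+\eta\,\frac{g^t(z)^2}z\Bigr)+\Gamma.$$

PROOF. Consider one round, and let $\tilde\pi(z)=\pi(z)e^{\eta g(z)/z}$. All sums are over $z>0$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\sum z\bigl(\tilde\pi(z)-\pi(z)\bigr)\le\eta\sum\pi(z)\bigl(g(z)+\eta g(z)^2/z\bigr).$$
Since $\sum\pi'(z)=1$ whenever $\mu>0$,
$$\sum z\bigl(\tilde\pi(z)-\pi'(z)\bigr)=\sum z\pi'(z)(e^{\mu/z}-1)\ge\mu.$$

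Let $\Psi(\pi)=z^*\ln\pi(z^*)-\sum z\pi(z)$, omitting the first term if $z^*=0$. The first term changes by at least $\eta g(z^*)-\mu$. Therefore
$$\Psi(\pi')-\Psi(\pi)\ge\eta g(z^*)-\eta\sum\pi(z)\bigl(g(z)+\eta g(z)^2/z\bigr).$$
The potential is never positive, and it starts at no less than $\ln\epsilon-\frac1e-1$. Summing over the rounds proves the lemma. □

### 4.2. An Online MMR Algorithm

Each bidder has two price learners. The first competes with $U+\frac12B$ and the second with $U+C$. We split the distribution of the second at its $\delta$-quantile:
$$\pi_i=\delta\pi_i^-+(1-\delta)\pi_i^+.$$
Here $\pi_i^-$ and $\pi_i^+$ are distributions, and no price in the support of $\pi_i^-$ exceeds a price in the support of $\pi_i^+$. An atom may be divided between the two.

**MMR Algorithm (Online)**

```
give each bidder i two price learners, with distributions σ_i and π_i;
for each round do
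    for each bidder i, draw a_i ~ σ_i, ℓ_i ~ π_i^-, h_i ~ π_i^+
        and a uniform color in {1,...,s}, all independently;
    for each color j, let ℓ^(j) equal ℓ on color j and 0 elsewhere;
    play one of the following, with probability proportional to its weight:
        the zero vector    weight 5/2 + 1/(22s)
        a                  weight 2(1 + η)
        h                  weight 1 - δ + η
        each ℓ^(j)         weight 1/(2s);
    observe the profile v;
    for each color j do
        let D_j be the set of bidders of color j with ℓ_i > v_i;
        let X_j be the certificate of D_j, and Δ_j = Z - C(E \ D_j);
        set λ_i = min{Δ_j, k v_i}/s for each i in X_j;
    end
    set λ_i = 0 for all other bidders;
    update each σ_i with the gain g_i of equation (2);
    update each π_i with the gain f_i(z) = u_i(z) - λ_i 1[z > v_i];
end
```

Both gains satisfy the hypothesis of Lemma 4.2. The grid has $O(\sqrt k\log(2T))$ prices, and the algorithm runs in polynomial time.

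**THEOREM 4.3.** *In every matroid environment of rank* $k$, *the time-averaged* $\bigl(\frac12+\frac1{124\sqrt k}\bigr)$-*regret of this algorithm is* $O(nk\log(2k)/T)$.

PROOF. Fix $\mathbf r^*\in\mathcal G^n$. We suppress the round index and write $R^*,U^*,B^*,C^*$ for $R(\mathbf r^*),U(\mathbf r^*),B(\mathbf r^*),C(A(\mathbf r^*))$. The two upper bounds in Lemma 3.1 give
$$3R^*\le2(Z+U^*)+(U^*+C^*+B^*)=2Z+2\bigl(U^*+\tfrac12B^*\bigr)+(U^*+C^*).\tag{3}$$

*The first learners.* Since $0\le g_i(z)\le z$, we have $g_i(z)+\eta g_i(z)^2/z\le(1+\eta)g_i(z)$. Given the past, $a_i$ has distribution $\sigma_i$ and is independent of $g_i$. Lemma 4.2 therefore yields
$$\mathbb E\sum_t\sum_ig_i(r_i^*)\le(1+\eta)\,\mathbb E\sum_t\sum_ig_i(a_i)+n\Gamma.$$
Apply Lemma 3.2 to both sides, and then use $U(\mathbf a)+B(\mathbf a)\le R(\mathbf a)$. This gives
$$\sum_t\bigl(U^*+\tfrac12B^*\bigr)\le(1+\eta)\,\mathbb E\sum_tR(\mathbf a)+n\Gamma.\tag{4}$$

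*The second learners.* Let $\bar\Delta=\frac1s\sum_j\Delta_j$ and $\Lambda=\sum_i\lambda_i$. Averaging Lemma 3.3 over the colors gives $C^*\le Z-\bar\Delta+\sum_{i\in A(\mathbf r^*)}\lambda_i$. Equivalently,
$$U^*+C^*\le Z-\bar\Delta+\Lambda+\sum_if_i(r_i^*).\tag{5}$$

For $0<z\le v_i$, we have $f_i(z)^2/z\le u_i(z)$. For $z>v_i$, we have $f_i(z)^2/z=\lambda_i^2/z\le k\lambda_i/s$. Moreover, if $\lambda_i>0$ then $\ell_i>v_i$, so $\pi_i$ puts mass at least $1-\delta$ above $v_i$. Since $\delta+\eta k/s=\frac1{2s}$, these facts imply
$$\sum_{z>0}\pi_i(z)\Bigl(f_i(z)+\eta\frac{f_i(z)^2}z\Bigr)\le(1+\eta)\sum_z\pi_i(z)u_i(z)-\lambda_i+\frac{\lambda_i}{2s}.$$
Combining this with (5) and Lemma 4.2, we get
$$\sum_t(U^*+C^*)\le\mathbb E\sum_t\Bigl[Z-\bar\Delta+\frac\Lambda{2s}+(1+\eta)\bigl(\delta U(\boldsymbol\ell)+(1-\delta)U(\mathbf h)\bigr)\Bigr]+n\Gamma.\tag{6}$$

We bound the terms of (6) in turn. Since $0\le\Delta_j\le Z$,
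$$\Lambda\le\frac1s\sum_j|X_j|\Delta_j\le s\bar\Delta+\frac Zs\sum_j(|X_j|-s)^+.$$
Given the past, each $D_j$ satisfies the hypothesis of Lemma 3.4. Hence
$$\mathbb E\Bigl[\frac\Lambda{2s}\Bigr]\le\tfrac12\mathbb E[\bar\Delta]+\frac Z{22s}.$$
Next, $(1+\eta)\delta\le\frac1{2s}$ and $(1+\eta)(1-\delta)\le1-\delta+\eta$. Finally, $A(\boldsymbol\ell^{(j)})=E\setminus D_j$, so the lower bound in Lemma 3.1 gives
$$U(\mathbf h)\le R(\mathbf h),\qquad Z-\bar\Delta+\frac{U(\boldsymbol\ell)}s\le\frac1s\sum_jR(\boldsymbol\ell^{(j)}).$$
Substituting these bounds into (6),
$$\sum_t(U^*+C^*)\le\mathbb E\sum_t\Bigl[\Bigl(\frac12+\frac1{22s}\Bigr)Z+\frac1{2s}\sum_jR(\boldsymbol\ell^{(j)})+(1-\delta+\eta)R(\mathbf h)\Bigr]+n\Gamma.\tag{7}$$

*Combining the bounds.* Sum (3) over the rounds and insert (4) and (7). Each candidate's revenue then appears with exactly its weight in the algorithm. If $W$ is the total weight and $\mathrm{ALG}$ is the expected total revenue, we obtain
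$$3\sum_tR^*\le W\cdot\mathrm{ALG}+3n\Gamma.$$
Since $s\le4k$, we have $3\eta\le\frac1{25s}$, and so
$$W=6+\frac1{22s}+3\eta-\delta\le6-\frac2{5s}.$$
Thus $\frac12+\frac1{30s}\le\frac3W\le1$.

Now let $\mathbf r^*$ be the best fixed reserves, rounded down to the grid, and let $\mathrm{OPT}$ be their total revenue before rounding. By Lemma 4.1,
$$\mathrm{ALG}\ge(1-\epsilon)\Bigl(\frac12+\frac1{30s}\Bigr)\mathrm{OPT}-k-n\Gamma\ge\Bigl(\frac12+\frac1{31s}\Bigr)\mathrm{OPT}-k-n\Gamma.$$
The theorem follows from $s\le4\sqrt k$ and $\Gamma=O(k\log(2k))$. □

### 4.3. Consequences for Offline Optimization and Batch Learning

Suppose the profiles are drawn independently from one distribution on $[0,1]^n$. Then $\mathbf r^t$ is independent of $\mathbf v^t$. By Theorem 4.3, a uniformly random one of $\mathbf r^1,\dots,\mathbf r^T$ has expected revenue at least $\frac12+\frac1{124\sqrt k}$ times that of the best reserves for the distribution, less $O(nk\log(2k)/T)$. This is our guarantee for batch learning. Applied to the uniform distribution on an offline input, it gives the following result.

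**THEOREM 4.4.** *There is a randomized polynomial-time algorithm that, with high probability, finds a* $\bigl(\frac12+\frac1{125\sqrt k}\bigr)$-*approximate solution to the* MMR *problem in any matroid environment of rank* $k$.

PROOF. Scale the $m$ profiles so that the largest valuation is $1$. The optimal total revenue $\mathrm{OPT}$ is then at least $1$, because reserves equal to a profile extract its full welfare. Let $\alpha=\frac12+\frac1{125\sqrt k}$ and $\xi=\frac12\bigl(\frac1{124}-\frac1{125}\bigr)/\sqrt k$.

Run the procedure above on uniformly sampled input profiles, with $T=O(mnk\log(2k)/\xi)$ large enough that the expected total revenue of its output is at least $(\alpha+\xi)\mathrm{OPT}$. No output earns more than $\mathrm{OPT}$. So the output earns at least $\alpha\,\mathrm{OPT}$ with probability at least $\xi$. The best of $\lceil\xi^{-1}\ln(1/\beta)\rceil$ independent runs fails with probability at most $\beta$. □

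## 5. OFFLINE LOWER BOUND

**THEOREM 5.1.** *There is an absolute constant* $c_0$ *such that, for every sufficiently large fixed* $k$, *it is NP-hard to approximate the* MMR *problem in matroid environments of rank* $k$ *within a factor of* $\frac12+c_0\log^2k/\sqrt k$.

Our instances have two kinds of profiles. One kind rewards high reserves. In the other, about $k$ winners face competition only if one of about $\sqrt k$ blocks of bidders survives intact. The blocks come from a long-code test in the spirit of Bansal and Khot [2009], and we decode influences as in Khot et al. [2007]. Apart from the notation of Section 2, symbols in this section are local to it.

### 5.1. Two Known Results

A *unique game* is a bipartite graph with an alphabet $[N]$ and a permutation $\phi_e$ of $[N]$ on each edge. A labeling satisfies $e=(u,v)$ if $\operatorname{lab}(u)=\phi_e(\operatorname{lab}(v))$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

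**PROPOSITION 5.2 ([OpenAI 2026], conjectured in [Khot 2002]).** *For every* $\zeta\in(0,\frac12)$ *there is an* $N$ *such that it is NP-hard to distinguish unique games of value at least* $1-\zeta$ *from those of value at most* $\zeta$.

For a function $f$ on a product space, the influence $\operatorname{Inf}_a(f)$ is the expected variance of $f$ when all coordinates except $a$ are fixed.

**PROPOSITION 5.3 ([Mossel 2010], Theorem 1.14 and Proposition 1.15).** *Fix a joint distribution of two nonconstant bits with correlation in* $[0,\rho]$, *where* $\rho<1$. *For every* $\epsilon>0$ *there is a* $\kappa\in(0,1)$ *such that the following holds for all* $N$. *Let* $(x',x)$ *consist of* $N$ *independent copies of the pair. Let* $f,g:\{0,1\}^N\to[0,1]$, *with all influences of* $g$ *at most* $\kappa$. *Then*
$$\mathbb E[f(x')g(x)]\ge\underline\Gamma_\rho(\mathbb Ef,\mathbb Eg)-\epsilon.$$
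*Here* $\underline\Gamma_\rho(a,q)=\Pr[\xi_1\le\Phi^{-1}(a),\ \xi_2\ge\Phi^{-1}(1-q)]$, *where* $\xi_1,\xi_2$ *are standard Gaussians with correlation* $\rho$ *and* $\Phi$ *is their distribution function.*

We take $\rho=1/(12\ln k)$. For large $k$,
$$\underline\Gamma_\rho(a,q)\ge aq/4\qquad\text{whenever }a,q\ge k^{-2}.\tag{8}$$
To see this, intersect both half-lines with $[-\sqrt{6\ln k},\sqrt{6\ln k}]$. Each loses measure at most $2k^{-3}$, and so keeps at least $\frac34$ of its measure. On the resulting rectangle, the ratio of the joint density to the product density is
$$\frac1{\sqrt{1-\rho^2}}\exp\Bigl(\frac{2\rho\xi_1\xi_2-\rho^2(\xi_1^2+\xi_2^2)}{2(1-\rho^2)}\Bigr)\ge\exp\Bigl(-\frac{6\rho\ln k}{1-\rho}\Bigr)\ge\frac12.$$
Since $\frac12(\frac34)^2>\frac14$, this proves (8).

### 5.2. The Reduction

Set
$$w=\lfloor\sqrt k\rfloor,\qquad p=\lceil144\ln^2k\rceil/w,\qquad c=\lceil16\ln k\rceil.$$
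Let $J$ be the largest integer with $2^Jcw\le k/10$. Then $J\le\log_2k$ and $2^{-J}=O(\log k/\sqrt k)$.

Consider two bits $x'\le x$ with $\Pr[x'=1]=1/w$ and $\Pr[x=1]=p$. Their squared correlation is $\frac{1-p}{(w-1)p}\le\frac1{wp}\le\rho^2$. Let $\kappa$ be given by Proposition 5.3 for this pair and $\epsilon=k^{-4}/16$. We reduce from a unique game with $\zeta=\kappa^2/(4k^3)$. A *random left vertex* means the left endpoint of a uniformly random edge.

*Code bidders.* There is a code bidder $(v,y,d)$ for each right vertex $v$, each $y\in\{0,1\}^N$ and each $d\in[k^3]$.

Given a left vertex $u$ and $x\in\{0,1\}^N$, a *query at* $(u,x)$ selects a code bidder as follows. Choose a random edge $e=(u,v)$ at $u$. Form the string $x\circ\phi_e$, whose $a$th coordinate is $x_{\phi_e(a)}$. Independently with probability $k^{-2}$, replace each coordinate by a fresh Bernoulli$(p)$ bit, and call the result $y$. Return $(v,y,d)$ for a uniform $d$.

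*Tests.* A test of *order* $j\in[J]$ has block size $\ell=2^jc$ and is sampled as follows.

1. Choose a random left vertex $u$.
2. Assign each label independently and uniformly to one of $w$ classes $L_1,\dots,L_w$.
3. For each $b\in[w]$, form a *block* $Q_b$ from $\ell$ independent queries at $(u,x)$. Each query uses a fresh $x$ that equals $1$ on $L_b$ and has independent Bernoulli$\bigl(\frac{wp-1}{w-1}\bigr)$ coordinates elsewhere.

The indicator of $L_b$ and the string $x$ thus consist of independent copies of the pair of bits above. Let $\nu$ be the marginal distribution of one query. It does not depend on $j$.

Discard the outcomes in which some bidder is selected twice. Because of the index $d$, they have probability at most $1/k$. Give each remaining test $t=(j,Q_1,\dots,Q_w)$ a weight $\omega(t)$ equal to $2^{-j}$ times its probability.

*Gadgets.* For each test $t$, let $h=k+w-w\ell$ and create a new copy of the grid $[h]^k$. Its points are bidders, called *anchors*. Each axis-parallel line $Y$ of this grid defines a *gadget*
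$$G=Y\cup Q_1\cup\dots\cup Q_w$$
with $k+w$ bidders. The *parts* of $G$ are its $w$ blocks and its individual anchors. Two different gadgets share at most $k/10+1$ bidders.

Call a set $I$ of bidders *feasible* if $|I|\le k$ and, for every gadget $G$, the set $G\setminus I$ meets at least $w$ parts of $G$.

**LEMMA 5.4.** *The feasible sets form a matroid of rank* $k$ *without loops. In each gadget, every set* $Y\cup Q_b$ *is a circuit, and every subset that omits a bidder from each block is feasible.*

PROOF. The condition for one gadget $G$ defines a matroid $M_G$ on $G$. It is the dual of the rank-$w$ truncation of the partition matroid on the parts, so it has rank $k$. A dependent set of $M_G$ omits at most $(w-1)\ell$ elements of $G$, so it has at least $0.9k+1$ elements. In particular, no subset of $G$ violates the condition of another gadget. This proves every claim except the exchange property.

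Let $I,I'$ be feasible with $|I|<|I'|$, and suppose that $I+e$ is infeasible for every $e\in I'\setminus I$. Since $|I+e|\le k$, each such set violates the condition of a gadget $G$ with $|I\cap G|\ge0.9k$. There is only one such gadget, because two would force $|I|\ge1.7k-1>k$.

Thus $I'\setminus I\subseteq G$, and $I\cap G$ spans $I'\cap G$ in $M_G$. It follows that $|I'\cap G|\le|I\cap G|$ and $I'\setminus G\subseteq I\setminus G$. This contradicts $|I|<|I'|$. □

*Profiles.* We first use weighted profiles. Every valuation not mentioned is zero.

- Each code bidder $i$ has a *solo profile*, in which her valuation is $k^{k+1}$. Its weight is $\nu(i)/k^{k+1}$.
- Consider a gadget of test $t$ whose line has direction $a\in[k]$. It has a profile in which all its bidders have valuation $k^a$. The weight of this profile is $\omega(t)/(k^{a+2}h^{k-1})$.

A test has $h^{k-1}$ gadgets in each of $k$ directions, and a profile has at most $k$ winners. So the profiles of $t$ contribute at most $\omega(t)$ to the weighted revenue. For fixed $k$, the construction takes polynomial time.

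### 5.3. Analysis of the Reduction

**LEMMA 5.5 (COMPLETENESS).** *If the game has value at least* $1-\zeta$, *then some reserves have weighted revenue at least* $2-O(\log^2k/\sqrt k)$.

PROOF. Fix an optimal labeling. Give $(v,y,d)$ the reserve $k^{k+1}$ if $y_{\operatorname{lab}(v)}=0$, and give all other bidders the reserve $0$. The solo profiles contribute $1-p$.

In a test of order $j$, consider the block $Q_b$ with $\operatorname{lab}(u)\in L_b$. A query in this block has reserve $0$ unless its edge is violated or coordinate $\operatorname{lab}(v)$ is replaced. So with probability at least $1-\ell(\zeta+k^{-2})-1/k\ge1-2/k$, the test is not discarded and all of $Q_b$ has reserve $0$.

In that event, the circuit $Y\cup Q_b$ survives in every gadget of the test. Its rank is at least $k-w\ell$. By Lemma 2.1, the test contributes at least $\omega(t)(1-w\ell/k)$. The weighted revenue is therefore at least
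$$1-p+\sum_{j=1}^J2^{-j}\Bigl(1-\frac2k-\frac{2^jcw}k\Bigr)\ge2-p-2^{-J}-\frac2k-\frac{Jcw}k.$$
Each subtracted term is $O(\log^2k/\sqrt k)$. □

**LEMMA 5.6 (SOUNDNESS).** *If the game has value at most* $\zeta$, *then all reserves have weighted revenue at most* $1+7/k$.

PROOF. Fix $\mathbf r$. Call a code bidder *out* if her reserve exceeds $k^k$. Say that a test *passes* if one of its blocks has no bidder who is out. The solo profiles contribute at most $\nu(\text{out})+1/k$.

*Failing tests earn little.* In each gadget profile of a failing test $t$, the surviving bidders of the gadget form a feasible set. By Lemma 2.1, the revenue is the sum of their reserves. For every bidder,
$$\sum_{a=1}^k\frac{r_i}{k^a}\,\mathbf 1[r_i\le k^a]\le2.$$
Each anchor lies in one gadget per direction, and each code bidder of $t$ lies in $h^{k-1}$ of them. So $t$ contributes at most
$$\frac{\omega(t)}{k^2h^{k-1}}\cdot2\,(h^k+w\ell h^{k-1})=\frac{2(k+w)}{k^2}\,\omega(t)\le\frac4k\,\omega(t).$$
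The weighted revenue is thus at most $\nu(\text{out})+\omega(\text{pass})+5/k$. It remains to prove that
$$\nu(\text{out})+\omega(\text{pass})\le1+2/k.\tag{9}$$

*Few vertices have an influential label.* Equip $\{0,1\}^N$ with the Bernoulli$(p)$ product measure. Let $F_v(x)$ be the probability that $(v,y,d)$ is out, where $y$ arises from $x$ by the replacement step and $d$ is uniform. Define
$$H_u(x)=\mathbb E_{e=(u,v)}\bigl[F_v(x\circ\phi_e)\bigr],\qquad q_u=\mathbb E[H_u].$$
Then $\nu(\text{out})=\mathbb E_u[q_u]$. The replacement step multiplies Fourier coefficients of degree $D$ by $(1-k^{-2})^D$. Hence
$$\sum_a\operatorname{Inf}_a(F_v)\le\max_DD(1-k^{-2})^{2D}\le k^2.$$

Call $u$ *bad* if $\operatorname{Inf}_a(H_u)>\kappa$ for some $a$, and label it with such an $a$. Influence is convex and at most $1$. So at least a $\kappa/2$ fraction of the edges at $u$ have $\operatorname{Inf}_{\phi_e^{-1}(a)}(F_v)\ge\kappa/2$. Label each $v$ with a random one of its at most $2k^2/\kappa$ labels of influence at least $\kappa/2$, and label any remaining vertices arbitrarily. In expectation, this satisfies at least a $\Pr[u\text{ is bad}]\cdot\kappa^2/(4k^2)$ fraction of the edges. By the choice of $\zeta$, we get $\Pr[u\text{ is bad}]\le1/k$.

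*Long blocks rarely survive at the other vertices.* Condition on a vertex $u$ that is not bad, and consider an order $j$ with $2^{-j}\le q_u$. Then $q_u\ge1/k$. Call a class $L$ *light* if $\mathbb E[H_u(x)\mid L]\le q_u/8$, and let $\lambda$ be the probability that $L_b$ is light. If $\lambda\ge k^{-2}$, then Proposition 5.3 and (8) give
$$\frac{\lambda q_u}8\ge\mathbb E\bigl[\mathbf 1[L_b\text{ is light}]\,H_u(x)\bigr]\ge\frac{\lambda q_u}4-\frac{k^{-4}}{16}>\frac{\lambda q_u}8.$$
This is a contradiction, so $\lambda<k^{-2}$.

Given $u$ and $L_b$, the queries in $Q_b$ are independent before any outcome is discarded. The probability that none of them is out is at most
$$k^{-2}+(1-q_u/8)^{2^jc}\le k^{-2}+e^{-c/8}\le2k^{-2}.$$
By a union bound over the blocks, the test passes with probability at most $1/k$.

The orders with $2^{-j}>q_u$, if there are any, form an interval $1,\dots,j_0$. Their total weight is $1-2^{-j_0}\le1-q_u$. So the passing weight conditioned on $u$ is at most $1-q_u+1/k$. For a bad $u$, the passing weight plus $q_u$ is at most $2$. Averaging over $u$ gives (9). □

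PROOF OF THEOREM 5.1. It remains to remove the weights. Suppose there are $M_0$ profiles, and let $M=M_0k^{k+2}$. Replace a profile of weight $\omega$ by $\lfloor M\omega\rfloor$ copies. No profile yields more than $k^{k+1}$, so the total revenue divided by $M$ is within $1/k$ of the weighted revenue. By Proposition 5.2 and Lemmas 5.4–5.6, it is NP-hard to distinguish an optimum of at least $M(2-O(\log^2k/\sqrt k))$ from an optimum of at most $M(1+7/k)$. □

## 6. ONLINE LOWER BOUNDS

The factor in Theorem 4.3 is nearly optimal among efficient online algorithms. The argument is the sampling reduction of Roughgarden and Wang [2016].

**COROLLARY 6.1.** *Fix a large* $k$, *a factor* $\alpha>\frac12+c_0\log^2k/\sqrt k$ *and a constant* $\gamma>0$. *Unless* $NP\subseteq RP$, *no polynomial-time algorithm has time-averaged* $\alpha$-*regret* $\operatorname{poly}(n)/T^\gamma$ *in all matroid environments of rank* $k$.

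PROOF. The proof of Theorem 4.4 converts such an algorithm into a randomized polynomial-time offline algorithm with any fixed factor below $\alpha$. The revenue of its output can be computed. It therefore decides the gap problem of Theorem 5.1 with one-sided error. □

The dependence of the regret on $n$ and $T$ cannot be improved, even with unlimited computation.

**PROPOSITION 6.2.** *In every matroid environment without loops and for every* $T\ge n$, *every online algorithm has worst-case time-averaged* $\frac12$-*regret at least* $e^{-3}n/T$.

PROOF. In round $i\le n$, only bidder $i$ has a positive valuation. It is drawn independently from $[e^{-3},1]$, with $\Pr[v\ge z]=e^{-3}/z$ on this interval. All later profiles are zero. Any algorithm earns at most $ne^{-3}$ in expectation. The best fixed reserves collect every valuation in full, for an expected total of $4ne^{-3}$. □

Two quantitative questions remain open: the power of $\log k$ in the approximation threshold, and the best dependence of the regret on $k$.
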